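# Efficient Composite Regression with Gene-environment Interaction under Arbitrary Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

When regression errors are both heteroscedastic and skewed, composite expectile regression can be inconsistent and least squares can be very inefficient. We study the model $Y=W^T\theta+\sigma\epsilon$, where the law of the mean-zero error $\epsilon$ is unknown and the unobserved scale $\sigma$ may depend arbitrarily on the covariates and on other factors. Under a tail condition and a nondegeneracy condition, we determine the semiparametric information bound of this model and construct an estimator that attains it. The estimator combines asymmetric losses over their powers rather than their levels. It uses no model for $\sigma$, and it is asymptotically at least as efficient as least squares weighted by the true conditional variances. For $s$ nonzero effects among $d$, with errors having only a moment of order $\kappa\in(1,2]$, a related linear program attains the minimax rate $\sqrt{s\log d/n}+n^{-(1-1/\kappa)}$. The cost of infinite variance therefore does not grow with the dimension.

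## 1 Introduction

The spread of a biological response often varies between subjects. In a gene-environment (G-E) study it may depend on the environment, on many genes with no effect on the mean, and on unrecorded factors. There is then little hope of modelling it. The response is often skewed as well.

Newey and Powell (1987) introduced expectile regression for heteroscedastic data. Zou and Yuan (2008) gained efficiency by pooling quantile losses, and Zhao and Xiao (2014) showed that optimally combined quantiles approach the Fisher information. Lin, Huang and Ma (2022) proposed composite expectile regression (CER) to bring such gains to heteroscedastic G-E analysis. Their theory assumes identically distributed errors. They left open asymptotic normality and the behavior of the method as the number of losses grows. The underlying question is how much a composite method can gain when the heteroscedasticity is unrestricted.

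Earlier efficiency results avoid this case in one of three ways.

- The errors are independent of the covariates or conditionally symmetric (Bickel, 1982; Newey, 1988). Recent methods such as those of Feng et al. (2024) and Lin and Mou (2025) also assume independence.
- The scale is a smooth function of the covariates and is estimated (Schick, 1997).
- Only the conditional mean is restricted. Weighted least squares is then optimal (Chamberlain, 1987).

When skewness and heteroscedasticity occur together, the usual robust estimators are biased (Carroll and Welsh, 1988). Zhou, Venkataramanan and Zou (2026) study a related displacement in high dimension.

In this paper we answer the question for errors that have a common unknown shape and arbitrary unobserved scales. For each power of the residual, exactly one level of asymmetry gives a score that stays unbiased under every rescaling. This level can be estimated from the pooled residuals. Our main result is that these scores contain all the information about the regression coefficients, so that combining a growing number of them gives an efficient estimator. To our knowledge, neither the bound nor an efficient estimator was known for this model.

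The same invariance improves the rate of sparse estimation. With a moment of order $\kappa<2$, adaptive Huber regression has the error bound $\sqrt s(\log d/n)^{1-1/\kappa}$ (Sun, Zhou and Fan, 2020). The dimension also enters the slow term in the bounds of Tajdini et al. (2026). We show that it drops out of that term in our model, and that the common shape of the errors is what makes this possible.

Section 2 describes the model and the estimators. Section 3 contains the theorems and their proofs. Section 4 evaluates the bound in examples, and Section 5 concludes.

## 2 Methods

### 2.1 The model and composite expectile regression

We observe $n$ independent copies of a response $Y$, E factors $Z_1,\dots,Z_q$ and G factors $X_1,\dots,X_p$, with

$$
Y=b+\sum_k Z_k\alpha_k+\sum_jX_j\beta_j+\sum_{k,j}Z_kX_j\eta_{kj}+R=W^T\theta+R,\qquad R=\sigma\epsilon. \tag{1}
$$

The vector $W\in\mathbb R^d$ has first coordinate 1, and the true coefficient is $\theta^0$. The scale $\sigma>0$ is not observed, and the law $Q$ of $(W,\sigma)$ is unknown. The error $\epsilon$ is independent of $(W,\sigma)$ and has mean zero, with unknown law $F$ and density $f$. We call $\theta$ hierarchical if $\eta_{kj}\ne0$ implies $\beta_j\ne0$.

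We write $E_n$ for the sample mean and $r_\pm^a=|r|^a1(\pm r>0)$. Let

$$
\psi_{a,\tau}(r)=\tau r_+^a-(1-\tau)r_-^a .
$$

This is the score of an asymmetric loss of power $1+a$ (Efron, 1991; Chen, 1996). The case $a=1$ gives expectiles and $a=0$ gives quantiles.

CER sums the expectile losses at levels $\tau_1,\dots,\tau_L$, with common slopes and separate intercepts $b_l$. Under (1) it can produce an interaction that does not exist.

**Proposition 1.** *Fix levels in $(0,1)$, not all equal to $1/2$. There is a model (1) with binary $X$ and $Z$, $\beta=1$, $\eta=0$ and sub-Gaussian errors in which every minimizer of the population CER loss has $\eta\neq0$.*

Proof: Give the cell $X=Z=1$ probability $\delta$ and scale $t$. Give the other three cells equal probabilities and scale 1. By subtracting $X$ from $Y$, we may take $\theta^0=0$.

At a minimizer, let $\psi(r)=\sum_l\psi_{1,\tau_l}(r-b_l)$, which is strictly increasing. The model is saturated, so $\psi(R-Z\alpha-X\beta-ZX\eta)$ has mean zero in each cell. The three cells with scale 1 force $\alpha=\beta=0$. If also $\eta=0$, then $b_l$ is the expectile $e_{\tau_l}(R)$ and $E\psi(t\epsilon)=0$. If this happens along a sequence $(\delta,t)\to(0,0)$, continuity of expectiles gives

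$$
\chi(\epsilon):=\sum_l\min(\tau_l,1-\tau_l)\,e_{\tau_l}(\epsilon)=0 .
$$

It remains to find $\epsilon$ with $\chi(\epsilon)\ne0$. Let $\epsilon_u=\mathrm{Bernoulli}(u)/u-1$. As $u\to0$, we have $e_\tau(\epsilon_u)\to(2\tau-1)/(1-\tau)$ and $e_\tau(-\epsilon_u)\to(2\tau-1)/\tau$. Hence

$$
\chi(\epsilon_u)-\chi(-\epsilon_u)\to\sum_l\frac{(2\tau_l-1)^2}{\max(\tau_l,1-\tau_l)}>0 .
$$

For small $u$, one of $\pm\epsilon_u$ has $\chi\neq0$. This remains true after adding a small independent normal variable. ∎

### 2.2 Calibrated composite regression

For $0<a\le1$ define

$$
\tau_a=\frac{E\epsilon_-^a}{E|\epsilon|^a}=\frac{ER_-^a}{E|R|^a}. \tag{2}
$$

The first expression shows that $E\psi_{a,\tau_a}(t\epsilon)=0$ for every $t>0$. The second holds because $E\sigma^a$ cancels, and it shows that $\tau_a$ can be estimated without knowing the scales. Yao and Tong (1996) used a similar cancellation to match a quantile level with an expectile level.

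For a bounded function $g$, let

$$
\phi_{g,a}(w,r)=\{g(w)-c_{g,a}\}\,\psi_{a,\tau_a}(r),\qquad 
c_{g,a}=\begin{cases}E\{g(W)|R|^a\}/E|R|^a,&a<1,\\ 0,&a=1.\end{cases} \tag{3}
$$

The centering removes the first-order effect of estimating $\tau_a$. None is needed at $a=1$, since $\tau_1=1/2$ is known.

Let $g_1,g_2,\dots$ list the functions $\cos(u^Tw)$ and $\sin(u^Tw)$ with $u\in\mathbb Q^d$. Let $a_1=1$, and let $a_2,a_3,\dots$ list the dyadic rationals in $[3/4,1)$. Take $L=\lceil\log n\rceil$. The estimator is one regularized step of the generalized method of moments (Hansen, 1982).

1. Compute the least squares estimator $\tilde\theta$.
2. For $k\le L$ and $2\le l\le L$, estimate $\tau_{a_l}$ and $c_{g_k,a_l}$ by the sample versions of (2) and (3), using the least squares residuals. Let $\hat\phi$ be the resulting estimate of the vector $\phi=(\phi_{g_k,a_l})_{k,l\le L}$.
3. Put $U(\theta)=E_n\hat\phi(W,Y-W^T\theta)$ and $\hat\Omega=E_n(\hat\phi\hat\phi^T)(W,Y-W^T\tilde\theta)$. Let $\hat\Gamma$ have $j$th column $\sqrt n\{U(\tilde\theta)-U(\tilde\theta+e_j/\sqrt n)\}$, where $e_j$ is the $j$th unit vector.
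4. Put $\hat\Xi=\hat\Gamma^T(\hat\Omega+L^{-1}\mathrm{Id})^{-1}$ and $\hat J=\hat\Xi\hat\Gamma$. The estimator is
$$
\hat\theta=\tilde\theta+\hat J^{-1}\hat\Xi\,U(\tilde\theta).
$$

### 2.3 Selection of main effects and interactions

When $d$ is large, we first solve the linear program

$$
\check\theta\in\arg\min\big\{E_n|Y-W^T\theta|+\lambda\|\theta\|_1:\ E_n(Y-W^T\theta)=0\big\}. \tag{4}
$$

Without the penalty this is Boscovich's estimator, whose classical asymptotics were studied by Koenker and Bassett (1985). On the constraint set, the quantile losses at all levels coincide. The program therefore uses the calibrated level for $a=0$ without having to know it.

Given a threshold $\zeta_n$, we keep the intercept, the E factors and the genes with $|\check\beta_j|>\zeta_n$. We keep an interaction if its gene is kept and $|\check\eta_{kj}|>\zeta_n$. The selected set respects the hierarchy, and we compute $\hat\theta$ on it.

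## 3 Statistical analysis

Let $\ell=-f'/f$, and let $K\ge1$ be a constant. We use the following conditions.

1. For every unit vector $u$, $E\exp(|u^TW|/K)\le2$ and $E(u^TW)^2\ge1/K$.
2. The density $f$ is absolutely continuous and $I(f)=E\ell(\epsilon)^2<\infty$. For some $c>0$, $E|R|^{2+c}+E\sigma^{-2-c}<\infty$.
3. The scale satisfies $1/K\le\sigma\le K$. For some $\nu>2$, the functions $z\mapsto E\{g(W)R_\pm^z\}$, taken over both signs and all bounded $g$, have no common zero in the strip $-1/2\le\operatorname{Re}z\le\nu/2$.
4. For some $\kappa\in(1,2]$, $E|R|^\kappa\le K$. Also $E\sigma+E\sigma^{-1}\le K$, $f\le K$, and $f\ge1/K$ on $[-1/K,1/K]$.

Condition 1 allows products of normal G and E factors. Condition 2 is used for asymptotic normality and Condition 4 for selection. None of the conditions asks for smoothness or sparsity of the scale.

Condition 3 is used only for the information bound. If $\sigma$ is a function of $W$, its second part says that $E\epsilon_+^z$ and $E\epsilon_-^z$ do not vanish together. This holds, for example, when $f$ is proportional on one half-line to a centered normal or $t_\nu$ density. The corresponding transform is then a product of gamma functions and an exponential.

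Theorems 1 and 2 concern a fixed set of covariates. Let $P$ be the law of $(W,R)$, and let $L_0^2$ be the mean-zero subspace of $L^2(P)$. The score for $\theta$ is

$$
S=E\{W\sigma^{-1}\ell(\epsilon)\mid W,R\}.
$$

Let $\mathcal H\subset L^2_0$ be the closed span of the functions (3). Let $S_*$ be the coordinatewise projection of $S$ on $\mathcal H$, and put

$$
J=E(S_*S_*^T).
$$

**Theorem 1.** *Under Conditions 1 and 2, $J\succeq E\{WW^T/\operatorname{Var}(Y\mid W)\}\succ0$. Moreover, $\hat J\to J$ in probability and*

$$
\sqrt n(\hat\theta-\theta^0)=\frac1{\sqrt n}\sum_{i=1}^nJ^{-1}S_*(W_i,R_i)+o_p(1)\ \xrightarrow{d}\ N(0,J^{-1}).
$$

Proof: *Step 1: a formula for $J$.* Finite Fisher information implies that $f$ is bounded, and Hölder's inequality gives $S\in L^2(P)$. Let $\varphi$ be a finite linear combination of the functions (3). Integration by parts in $\epsilon$ gives $E(\varphi S)=E(W\partial_r\varphi)$. Therefore

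$$
u^TJu=\sup_\varphi\big\{2E(u^TW\,\partial_r\varphi)-E\varphi^2\big\}. \tag{5}
$$

Taking $\varphi=g(W)R$, with $g$ running through truncations of $u^TW/\operatorname{Var}(Y\mid W)$, proves the first claim.

*Step 2: approximation of $S_*$.* Suppose $h\in L^2(P)$ is orthogonal to every $\phi_{g_k,a_l}$. For fixed $l$, the map $g\mapsto E(h\phi_{g,a_l})$ is integration against a finite signed measure. Its Fourier transform vanishes on $\mathbb Q^d$, so the measure is zero. For fixed $g$, the map $a\mapsto E(h\phi_{g,a})$ is analytic on $(0,1)$ and vanishes at $a_2,a_3,\dots$, so it is zero. Hence the functions $\phi_{g_k,a_l}$ span a dense subspace of $\mathcal H$.

Put $\Gamma=E(\phi S^T)$, $\Omega=E(\phi\phi^T)$ and $\Xi=\Gamma^T(\Omega+L^{-1}\mathrm{Id})^{-1}$. The $j$th row of $\Xi$ minimizes

$$
E(S_j-x^T\phi)^2+\|x\|_2^2/L
$$

over $x$. Comparison with fixed finite combinations shows that the minimum tends to the squared distance from $S_j$ to $\mathcal H$. By Pythagoras' theorem,

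$$
\Xi\phi\to S_*\ \text{ in }L^2(P),\qquad \Xi\Gamma=E(\Xi\phi\,S^T)\to J. \tag{6}
$$

*Step 3: expansion of the estimating equations.* Write $O^*(x_n)$ for $O_p\{x_n(\log n)^C\}$ with some constant $C$. For $a\in[3/4,1]$ and $r\ne0$,

$$
\big|(r-t)_\pm^a-r_\pm^a+t\,\partial_rr_\pm^a\big|\le C|t|^{3/2}|r|^{a-3/2}\le C|t|^{3/2}(1+|r|^{-3/4}). \tag{7}
$$

For $|t|\le|r|/2$ this follows from Taylor's formula. Otherwise the left side is at most $|t|^a+|t||r|^{a-1}$, which gives the same bound.

Consider the $O(L^2)$ functions $\varphi=g(w)r_\pm^a$ with $g\in\{1,g_1,\dots,g_L\}$ and $a\in\{a_1,\dots,a_L\}$. Because $f$ is bounded, $\|W\|_2^{3/2}(1+|R|^{-3/4})$ is integrable, and $\varphi$ and $W\partial_r\varphi$ have uniformly bounded second moments. Apply (7), Chebyshev's inequality and a union bound. For any random $\Delta=O_p(n^{-1/2})$, uniformly over these functions,

$$
E_n\varphi(W,R-W^T\Delta)=E_n\varphi-E(\partial_r\varphi\,W^T)\Delta+O^*(n^{-3/4})=E\varphi+O^*(n^{-1/2}). \tag{8}
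$$

We have $\tilde\theta-\theta^0=O_p(n^{-1/2})$ and $\inf_aE|R|^a>0$. Thus all the estimated levels and centerings have error $O^*(n^{-1/2})$.

A coordinate of $\hat\phi-\phi$ vanishes if $a=1$. Otherwise, with indices omitted, it equals

$$
-(\hat c-c)\psi_{a,\tau}+(\hat\tau-\tau)(g-c)|r|^a-(\hat c-c)(\hat\tau-\tau)|r|^a .
$$

Both $\psi_{a,\tau}(R)$ and $\{g(W)-c\}|R|^a$ have mean zero. So (8) yields

$$
U(\theta^0+\Delta)=E_n\phi-\Gamma\Delta+O^*(n^{-3/4}),\qquad \hat\Gamma-\Gamma=O^*(n^{-1/4}).
$$

Since $|\psi_{a,\tau}(r)-\psi_{a,\tau}(r')|\le|r-r'|^a$, the empirical $L^2$ distance between $\hat\phi(W,Y-W^T\tilde\theta)$ and $\phi(W,R)$ is $O^*(n^{-3/8})$. The entries of $\phi\phi^T$ have uniformly bounded moments of some order above one. The von Bahr–Esseen inequality then gives $\hat\Omega-\Omega=O^*(n^{-c'})$ for some $c'\in(0,1/4]$.

Both regularized inverses have norm at most $L$, and $\|\Gamma\|=O(L)$. Hence $\hat\Xi-\Xi=O^*(n^{-c'})$, and $\hat J\to J$ by (6). Finally,

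$$
\hat J(\hat\theta-\theta^0)=\hat\Xi\big\{E_n\phi+(\hat\Gamma-\Gamma)(\tilde\theta-\theta^0)+O^*(n^{-3/4})\big\}=E_n(\Xi\phi)+o_p(n^{-1/2}).
$$

By (6), the mean-zero vector $\sqrt nE_n(\Xi\phi-S_*)$ has variance tending to zero. The central limit theorem completes the proof. ∎

Next we show that $J$ cannot be improved. A *nuisance path* is a family $P_t$, for small $t\ge0$, of laws of $(W,R)$ from model (1), with $P_0=P$. It must be differentiable in quadratic mean at zero and have bounded $E_tR^2$. The *nuisance tangent space* is the closed span of the scores of these paths. An estimator is *regular* if its limit law, after centering at the true parameter and scaling by $\sqrt n$, is the same along all sequences $(\theta^0+u/\sqrt n,\ P_{1/\sqrt n})$.

**Theorem 2.** *Assume Conditions 1–3, and let $\varpi(x)=(1+|x|)^{\nu+1}$.*

*(a) Suppose $f\varpi$ is bounded away from zero and infinity. Then the nuisance tangent space is the orthogonal complement of $\mathcal H$ in $L^2_0$, so $J$ is the semiparametric information. The limit law of every regular estimator is a convolution of $N(0,J^{-1})$ with another law, and $\hat\theta$ is regular and efficient.*

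*(b) Suppose the tails are lighter: $f\varpi$ is bounded, $E|\epsilon|^\nu<\infty$ and $f(0)>0$. Let $P^\delta$ be obtained by multiplying each error by an independent factor $\xi$. Here $\xi=1$ with probability $1-\delta$, and otherwise $\xi$ has density $\nu t^{-\nu-1}$ on $[1,\infty)$. Then the conclusions of (a) hold at $P^\delta$ for every $\delta\in(0,1)$. Its information $J_\delta$ satisfies $J_\delta\preceq J$, and $J_\delta\to J$ as $\delta\to0$.*

Thus, for light tails, any improvement on $J^{-1}$ by a regular estimator would be lost on rescaling an arbitrarily small fraction of the errors.

The proof uses the following extension of Wiener's Tauberian theorem, due to Nyman (1950) and Korenblum (1958); see also Hedenmalm (1985).

> Let $c>0$, and let $\mathcal I$ be a closed ideal of the convolution algebra $L^1(\mathbb R,e^{c|x|}dx)$. Suppose the Fourier transforms of its elements have no common zero in $|\operatorname{Im}\zeta|\le c$. Suppose also that some $k\in\mathcal I$ satisfies $\limsup e^{-\pi|x|/(2c)}\log|\hat k(x)|=0$, both as $x\to\infty$ and as $x\to-\infty$. Then $\mathcal I$ is the whole algebra.

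Proof of Theorem 2: Steps 1–5 prove (a). Put $M_\pm(a)=E\epsilon_\pm^a$ and $m(g,a)=E\{g(W)\sigma^a\}$. For $h\in L^2_0$ put

$$
N(g,a)=E\{hg(W)R_+^a\}M_-(a)-E\{hg(W)R_-^a\}M_+(a).
$$

By (2) and (3), $h\perp\mathcal H$ exactly when, for all bounded $g$ and $0<a<1$,

$$
N(g,a)\,m(1,a)=N(1,a)\,m(g,a),\qquad N(g,1)=0. \tag{9}
$$

*Step 1: nuisance scores are orthogonal to $\mathcal H$.* Along any nuisance path,

$$
E_t\{g(W)R_+^a\}\,E_tR_-^a=E_t\{g(W)R_-^a\}\,E_tR_+^a,\qquad E_t\{g(W)R\}=0 .
$$

Second moments are bounded along the path, so each expectation $E_t\varphi$ here has derivative $E(h\varphi)$ at zero, where $h$ is the score. Differentiation gives (9).

*Step 2: a supply of nuisance scores.* Let $P_W$ be the law of $W$, and let $\mathcal D=L^2\{P_W(dw)\,\varpi(r)dr\}$. Identify $D\in\mathcal D$ with the signed measure $D(w,r)P_W(dw)dr$. Since $\nu>2$, its total variation and its first absolute moment in $r$ are at most $C\|D\|$.

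The conditional density $p(w,r)$ of $R$ given $W=w$ lies between two positive multiples of $1/\varpi(r)$. Hence $h\mapsto hp$ is an isomorphism from $L^2(P)$ onto $\mathcal D$.

For $t\neq0$, define the dilation $T_tD(w,r)=|t|^{-1}D(w,r/t)$. It is strongly continuous in $t$, and a change of variables gives

$$
\|T_t\|\le\omega(t):=\max(|t|^{-1/2},|t|^{\nu/2}).
$$

For measures $A$ on $\mathbb R^d\times(0,\infty)$ and $B$ on $\mathbb R$, let $A\circ B$ be the image of $A\times B$ under $(w,t,x)\mapsto(w,tx)$. In particular $P=Q\circ F$. Let $\mathcal T$ be the closure in $\mathcal D$ of the elements

$$
A\circ F+Q\circ B, \tag{10}
$$

where $A\in\mathcal D$ vanishes for $r<0$, and $B\in L^2(\varpi\,dx)$ satisfies $\int xB(x)\,dx=0$. Both terms are bounded operators into $\mathcal D$, because $E\omega(\epsilon)<\infty$ and $1/K\le\sigma\le K$. The space $\mathcal T$ is invariant under $T_t$ for $t>0$.

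By density, $\mathcal T$ is unchanged if we require $A$ to be bounded with $r$-support in a compact subset of $(0,\infty)$, and $B$ to be smooth with compact support. Fix such a pair.

Let $\xi_0$ be an independent lognormal variable. Let $\tilde Q$ and $\tilde F$ be the laws of $(W,\sigma\xi_0)$ and $\xi_0\epsilon$. Then $\tilde Q\circ F=Q\circ\tilde F$. For large $C$ we also have

$$
|A|\le C\tilde Q,\qquad |B|\le CF,\qquad \tilde F\le CF .
$$

The last bound follows from $\varpi(x)\le\max(1,t)^{\nu+1}\varpi(x/t)$. Therefore, for small $t\geq 0$,

$$
Q_t=Q+t(A+C\tilde Q),\qquad F_t=F+t(B-C\tilde F)
$$

are nonnegative measures, and $F_t$ has first moment zero. After normalization they define a law in model (1).

In $Q_t\circ F_t$, the two first-order terms containing $C$ cancel. The other terms have bounded densities with respect to $P$. The normalized law therefore has $P$-density $1+t(h_0-Eh_0)+O(t^2)$ uniformly, where $h_0p$ is the element (10). So $h_0-Eh_0$ is a nuisance score.

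These scores form a linear space. Its closure contains every $h\in L_0^2$ with $hp\in\mathcal T$.

*Step 3: averages of dilations lie in $\mathcal T$.* Fix $h\in L^2_0$ with $h\perp\mathcal H$, and let $D=hp$. We must show that $D\in\mathcal T$.

An element of $\mathcal D$ is determined by its Mellin transforms

$$
\hat D_\pm(g,a)=\int g(w)\,r_\pm^a\,dD,\qquad g\text{ bounded},\quad 0<a<1 .
$$

Let $\Lambda$ be a signed measure on $(0,\infty)$ with $\int\omega\,d|\Lambda|<\infty$. Then $\Lambda*D=\int T_tD\,\Lambda(dt)$ defines a bounded operator on $\mathcal D$, which multiplies the transforms by $\int t^a\Lambda(dt)$. The functions $M_\pm$ and $m(g_0,\cdot)$, for bounded $g_0$, are multipliers of this kind.

Restriction to a half-line, reflection, and integration against $g_0(w)P_W(dw)$ are also bounded operations. Applying these operations to $D$, we obtain $A\in\mathcal D$ supported on $r>0$ and $B\in L^2(\varpi\,dx)$ supported on $x<0$ such that

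$$
\hat A_+(g,a)=\hat D_+(g,a)\,m(g_0,a),\qquad \int x_-^aB(x)\,dx=-N(g_0,a).
$$

By (9), $\int xB(x)\,dx=N(g_0,1)=0$. Also by (9), $N(g,a)m(g_0,a)=N(g_0,a)m(g,a)$.

We now compute the two transforms of $A\circ F+Q\circ B$, omitting the argument $a$. The positive one is $m(g_0)M_+\hat D_+(g)$. The negative one is

$$
\hat D_+(g)m(g_0)M_--m(g)N(g_0)=m(g_0)\{\hat D_+(g)M_--N(g)\}=m(g_0)M_+\hat D_-(g).
$$

Let $\Lambda_{g_0}^\pm$ be the absolutely continuous measure on $(0,\infty)$ with transform

$$
m(g_0,z)M_\pm(z)=E\{g_0(W)R_\pm^z\}.
$$

The computation shows that $\Lambda^+_{g_0}*D=A\circ F+Q\circ B\in\mathcal T$. Exchanging the two half-lines gives $\Lambda^-_{g_0}*D\in\mathcal T$.

*Step 4: removing the averaging.* Extend scalars to $\mathbb C$. Consider the algebra of absolutely continuous measures on $(0,\infty)$ with finite norm $\int\omega\,d|\Lambda|$, under multiplicative convolution. Since $\mathcal T$ is closed and dilation invariant,

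$$
\mathcal I=\{\Lambda:\Lambda*D\in\mathcal T\}
$$

is a closed ideal. By Step 3 it contains every $\Lambda_{g_0}^\pm$.

Substitute $t=e^x$ and multiply densities by $e^{(\nu-1)x/4}$. This identifies the algebra with $L^1(\mathbb R,e^{c|x|}dx)$ for $c=(\nu+1)/4$. The Fourier transform at $\zeta$ becomes the Mellin transform at $z=(\nu-1)/4+i\zeta$. Condition 3 therefore gives the first hypothesis of the Nyman–Korenblum theorem.

For the second hypothesis, take $k$ corresponding to $\Lambda_1^+$. Its transform $ER_+^z$ is bounded, analytic and not identically zero on the wider strip $|\operatorname{Im}\zeta|<c'$, where $c'=c+1/4$. Suppose one of the two upper limits were negative. Map the wider strip to the right half-plane by $\zeta\mapsto e^{\pm\pi\zeta/(2c')}$. We would get a bounded analytic function that decays faster than every exponential along the positive axis. By the Phragmén–Lindelöf principle it would be zero, a contradiction.

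Thus $\mathcal I$ is the whole algebra. Let $\Lambda$ run through the uniform laws on $[1,1+1/j]$. Then $\Lambda*D\to D$, so $D\in\mathcal T$. Together with Steps 1 and 2, this identifies the nuisance tangent space.

*Step 5: the efficiency bound.* By Condition 2, the law of $(W,\sigma,Y)$ is differentiable in quadratic mean in $\theta$. Its marginal $(W,Y)$ inherits this property, with score $S$. Translation is strongly continuous in $L^2$, so the joint path $(\theta^0+tu,P_t)$ has score $u^TS+h$, where $h$ is the score of $P_t$.

The efficient score is therefore $S_*$. The convolution theorem (van der Vaart, 1998, Theorem 25.20), applied with the linear space of scores from Step 2, gives the lower bound. Finally, $J^{-1}E\{S_*(S^Tu+h)\}=u$. Theorem 1 and Le Cam's third lemma then show that $\hat\theta$ is regular.

*Step 6: proof of (b).* At $x\neq0$, the density of $\xi\epsilon$ is

$$
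(1-\delta)f(x)+\delta\nu|x|^{-\nu-1}\int_0^{|x|}y^\nu f(y\operatorname{sgn}x)\,dy .
$$

It lies between two positive multiples of $1/\varpi$. Its Fisher information is at most $I(f)$, by convexity and because $\xi\ge1$. The transforms in Condition 3 are multiplied by $1-\delta+\delta\nu/(\nu-z)$, which has positive real part on the strip. Hence (a) applies at $P^\delta$.

The functions (3) are the same under $P$ and $P^\delta$. If $\varphi$ is a finite combination of them, so is $\varphi_t(w,r)=\varphi(w,tr)$. Conditioning on $\xi$ and using (5), we get

$$
2E^\delta(u^TW\partial_r\varphi)-E^\delta\varphi^2
=E\big\{2\xi^{-1}u^TW\,\partial_r\varphi_\xi(W,R)-\varphi_\xi(W,R)^2\big\}\le E(\xi^{-2})\,u^TJu .
$$

So $J_\delta\preceq J$. For fixed $\varphi$, the left side is continuous at $\delta=0$. Hence (5) also gives $\liminf_{\delta\to0} u^TJ_\delta u\ge u^TJu$. ∎

We now let the dimension grow and allow infinite variance. Suppose $\theta^0$ has at most $s\geq1$ nonzero entries, and put

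$$
r_n=\sqrt{s\log d/n}+n^{-(1-1/\kappa)} .
$$

**Theorem 3.** *(a) Under Conditions 1 and 4, there is a constant $C_1$, depending only on $K$, with the following property. Let $\lambda\ge96K\sqrt{\log d/n}$ and $t>0$, and suppose $\gamma:=\sqrt s\,\lambda+t\le1/C_1$. With probability at least $1-2/d-2Kn^{1-\kappa}t^{-\kappa}$, every solution of (4) satisfies*

$$
\|\check\theta-\theta^0\|_2\le C_1\gamma .
$$

*In particular, the error is $O_p(r_n)$ if $\lambda$ is also $O(\sqrt{\log d/n})$, $d\to\infty$ and $r_n\to0$.*

*(b) Let $X$ and $Z$ consist of independent fair signs. Suppose $1\le q\le p$, $3\le s\le\sqrt p$, $p\to\infty$, $r_n\to0$, and $K$ is large enough. There is $c>0$ such that, for large $n$, every estimator has error at least $cr_n$ with probability at least $c$ in some hierarchical $s$-sparse model satisfying Condition 4.*

*(c) In (b), drop the form $R=\sigma\epsilon$. Keep only $E(R\mid W)=0$, $E|R|^\kappa\le K$, and the density bounds of Condition 4 for the conditional density of $R$. Then the lower bound holds with $(s\log d/n)^{1-1/\kappa}$ in place of $r_n$.*

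Proof: (a) Let $\rho(r)=|r|-\{1-2F(0)\}r$. On the constraint set of (4), the absolute loss can be replaced by $\rho$. Put

$$
\mathcal L_n(\Delta)=E_n\{\rho(R-W^T\Delta)-\rho(R)\},\qquad \mathcal L=E\mathcal L_n .
$$

Since $\rho$ is positively homogeneous,

$$
\mathcal L(\Delta)=E\{\sigma\Psi(W^T\Delta/\sigma)\},\qquad \Psi(x)=2\int_0^x\{F(y)-F(0)\}\,dy .
$$

Condition 4 gives $K^{-2}\min(x^2,|x|)\le\Psi(x)\le Kx^2$. By Condition 1 and the Paley–Zygmund inequality, there is $c\in(0,1)$ with $P(|u^TW|\ge c)\ge2c$ for all unit vectors $u$. Also $P(\sigma>K/c)\le c$. Consequently, for some $c_1>0$ depending only on $K$,

$$
\mathcal L(\Delta)\ge c_1\|\Delta\|_2^2\ \text{ if }\|\Delta\|_2\le1,\qquad \mathcal L(xe_1)\le K^2x^2 . \tag{11}
$$

Let $\varrho=C_1\gamma^2/\lambda$, and let $V$ be the supremum of $|\mathcal L_n-\mathcal L|$ over $\|\Delta\|_1\le\varrho$. The loss is 2-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give, for $0<x\le1/K$,

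$$
E\exp\{nxV/(8\varrho)\}\le2d\max_j\{E\cosh(xW_j)\}^n\le2d\exp(nK^2x^2).
$$

Take $x=K^{-1}\sqrt{\log d/n}$, which is allowed because $\lambda\le1$. Markov's inequality shows that $V\le\lambda\varrho/4=C_1\gamma^2/4$ with probability at least $1-2/d$. The von Bahr–Esseen inequality gives $|E_nR|\le t$ with probability at least $1-2Kn^{1-\kappa}t^{-\kappa}$. We work on both events.

We use a convexity argument as in van de Geer (2008). Define the norm $\|\Delta\|_*=\gamma\|\Delta\|_2+\lambda\|\Delta\|_1$, and let $\Delta_0=(E_nR)e_1$. The point $\theta^0+\Delta_0$ is feasible, and $\|\Delta_0\|_*\le2\gamma^2$.

Suppose $\|\check\theta-\theta^0\|_*>C_1\gamma^2$, with $C_1>2$. Then some $\Delta$ on the segment from $\Delta_0$ to $\check\theta-\theta^0$ has $\|\Delta\|_*=C_1\gamma^2$. In particular $\|\Delta\|_2\le1$. By convexity, the objective at $\theta^0+\Delta$ is no larger than at $\theta^0+\Delta_0$. Using the sparsity of $\theta^0$, we obtain

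$$
\mathcal L(\Delta)+\lambda\|\Delta\|_1-2\lambda\sqrt s\,\|\Delta\|_2\le\mathcal L(\Delta_0)+\lambda t+C_1\gamma^2/2 .
$$

Substitute $\lambda\|\Delta\|_1=C_1\gamma^2-\gamma\|\Delta\|_2$ and apply (11). This gives

$$
C_1\gamma^2/2\le(K^2+1)\gamma^2+3\gamma\|\Delta\|_2-c_1\|\Delta\|_2^2\le\Big(K^2+1+\frac9{4c_1}\Big)\gamma^2 ,
$$

which is false for large $C_1$. So $\|\check\theta-\theta^0\|_*\le C_1\gamma^2$, proving (a).

(b) The sparse Varshamov–Gilbert bound gives a set $\mathcal V$ of $s$-sparse unit vectors in $\mathbb R^p$, at mutual distance at least $1/2$, with $\log|\mathcal V|\ge cs\log p$. Take $\sigma=1$, standard normal errors, and only main G effects, with $\beta\in c'\sqrt{s\log p/n}\,\mathcal V$. For small $c'$, Fano's inequality gives the first term of $r_n$.

For the second term, let $\sigma=1+X_1(1+Z_1)/4$ and $Y=\sigma\xi$, with $\xi$ independent of $W$. With $\delta=1/(2n)$, compare

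$$
\xi\sim N(0,1)\qquad\text{and}\qquad\xi\sim(1-\delta)N(0,1)+\delta N(\delta^{-1/\kappa},1).
$$

Both are hierarchical models (1) with $\epsilon=\xi-E\xi$, and both satisfy Condition 4. Their values of $\eta_{11}$ are $0$ and $\delta^{1-1/\kappa}/4$. The laws of the two samples are within $n\delta=1/2$ in total variation. The two-point bound finishes the proof.

(c) Let $\delta=c's\log p/n$ and $\beta\in\delta^{1-1/\kappa}\mathcal V$. Let $\mu=X^T\beta$, and let $\bar\mu$ be $\mu$ clipped to $[-1,1]$. Given $W$, draw

$$
Y\sim(1-\delta)N(\mu-\bar\mu,\,1)+\delta N(\mu-\bar\mu+\bar\mu/\delta,\ \delta^{-2/\kappa}).
$$

Then $E(Y\mid W)=\mu$. The residual $Y-\mu$ satisfies the density bounds, and its $\kappa$th absolute moment is at most $C(1+\delta^{1-\kappa}E|\mu|^\kappa)\le2C$.

By Khinchine's inequality, $E(\mu-\bar\mu)^2\le E|\mu|^{\kappa/(\kappa-1)}\le C_\kappa\delta$. The mean of the second component is $\delta^{-1}$-Lipschitz in $\mu$. By convexity, the Kullback–Leibler divergence per observation between two of these models is at most

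$$
2C_\kappa\delta+\tfrac12\delta^{2/\kappa-1}\|\beta-\beta'\|_2^2\le(2C_\kappa+2)\delta .
$$

For small $c'$, Fano's inequality gives an error of order $\delta^{1-1/\kappa}$. ∎

Combining selection with Theorem 1 gives an oracle property.

**Corollary 1.** *Let $\theta^0$ be hierarchical. Let $\mathcal A$ index the intercept, the E factors, and the nonzero main G effects and interactions. Suppose $\mathcal A$ and the law of $(W_{\mathcal A},\sigma,\epsilon)$ are fixed, while $d\to\infty$ and $\log d=o(n)$. Assume Conditions 1, 2 and 4 with $\kappa=2$. Take $\lambda=96K\sqrt{\log d/n}$ and $\zeta_n/\lambda\to\infty$, and suppose every nonzero $|\beta_j^0|$ and $|\eta_{kj}^0|$ exceeds $2\zeta_n$. Then the procedure of Section 2.3 selects $\mathcal A$ with probability tending to one, and*

$$
\sqrt n(\hat\theta_{\mathcal A}-\theta^0_{\mathcal A})\xrightarrow{d}N(0,J_{\mathcal A}^{-1}),
$$

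*where $J_{\mathcal A}$ is the matrix $J$ for the covariates $W_{\mathcal A}$.*

Proof: Theorem 3(a) with $t=\lambda$ gives $\|\check\theta-\theta^0\|_2=o_p(\zeta_n)$, so the selection is consistent. On the event of correct selection, $\hat\theta$ equals the estimator computed from $W_{\mathcal A}$. The error of that estimator does not depend on $\theta^0$, and Theorem 1 applies. ∎

## 4 Examples

Assume Conditions 1 and 2, and let $v=\operatorname{Var}(\epsilon)$. Let $\mathcal H_0$ be the closed span of $\{\psi_{a,\tau_a}:0<a\le1\}$ in $L^2(F)$. Let $\ell_*$ be the projection of $\ell$ on $\mathcal H_0$, and put $I_*=E\ell_*(\epsilon)^2$.

### 4.1 Homoscedastic setting

Suppose $\sigma=1$, although the statistician does not know this. Then $\mathcal H$ is the orthogonal sum of $L_0^2(P_W)\otimes\mathcal H_0$ and the span of $\epsilon$. Hence

$$
S_*=(W-EW)\,\ell_*(\epsilon)+(EW)\,\epsilon/v .
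$$

The slope estimates have efficiency $vI_*$ relative to least squares. The space $\mathcal H_0$ contains $\epsilon$. Letting $a\to0$ shows that it also contains $F(0)-1(\epsilon<0)$. Therefore

$$
\max\Big[\frac1v,\ \frac{f(0)^2}{F(0)\{1-F(0)\}}\Big]\le I_*\le I(f). \tag{12}
$$

- **Symmetric errors.** All the levels equal $1/2$. By uniqueness of Mellin transforms, $\mathcal H_0$ consists of all odd functions in $L^2(F)$. So $I_*=I(f)$, and the slopes are estimated as well as by maximum likelihood with known $f$.
- **Centered lognormal errors.** With log-scale standard deviation 2, (12) gives $vI_*>5.8$. This lower bound tends to infinity with the log-scale standard deviation.
- **Centered gamma errors with shape $k>2$ and unit scale.** For $\psi=\psi_{a,\tau_a}$, integration by parts gives $E(\epsilon\psi)=E\{(\epsilon+k)\psi'\}$, and $E(\epsilon\psi')=aE\psi=0$. Thus $\ell_*=\epsilon/k$ and $I_*=1/k=1/v$, while $I(f)=1/(k-2)$. Here protection against heteroscedasticity costs the entire gain over least squares.

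### 4.2 Heteroscedastic setting

Suppose $\sigma$ is a function of $W$, bounded away from zero and infinity. Powers of $\sigma$ can be absorbed into $g$, so $\mathcal H$ has the same description in terms of $(W,\epsilon)$. We obtain

$$
J=I_*\operatorname{Cov}(W/\sigma)+v^{-1}E(W/\sigma)\,E(W/\sigma)^T .
$$

Least squares with the true variance weights has the same inverse covariance with $1/v$ in place of $I_*$. The gains of Section 4.1 therefore persist, with no knowledge of the variance function.

The paths in Theorem 2 make $\sigma$ random given $W$. This is relevant even when the scale is determined by the observed genes, by an argument in the spirit of Robins and Ritov (1997). Suppose the unselected genes are $j$ independent fair binary variables, independent of $(W,\epsilon)$. Give each of their $2^j$ patterns an independent uniform label. Let a subject's scale be the quantile of $Q(\cdot\mid W)$ at that subject's label.

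Given the labels, the scale is a function of the observed covariates. Averaged over the labels, the law of the sample is within $n^22^{-j}$ in total variation of the law with latent scales, since this bounds the chance that two subjects share a pattern. Minimax lower bounds for bounded losses thus carry over whenever $2^j/n^2\to\infty$.

## 5 Summary and discussion

We have identified the efficient composite method for errors with an unknown common shape and arbitrary scales. Pooling expectile levels can create false G-E interactions in this model. Pooling powers at calibrated levels is consistent, and it reaches the information bound as the number of losses grows. The limiting case $a=0$ gives a sparse estimator that is minimax optimal without knowledge of the moment index.

Three limitations remain. The efficiency theory keeps the number of true effects fixed, although the number of candidates may be nearly exponential in $n$. For light-tailed errors, Theorem 2 identifies the classical information at laws arbitrarily close to the true one, and we have not shown that it equals $J$ at the true law itself. Finally, the choices of $L$, the powers and the functions $g_k$ were made for the proofs, and their performance at moderate sample sizes has not been examined.
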